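\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Response Functions for Short Network Count Time Series with Node-Specific Intercepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
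A nonlinear generalized network autoregression (NGNAR) passes a linear predictor through a response function $g$. If each of $N$ nodes has its own intercept and the series length $T$ is fixed, it is unclear how well the common parameters can be estimated. We study the first-order model with conditionally independent Poisson counts, bounded parameters and bounded neighbour averages, on networks whose weights may react to past counts in an unknown way. Under an observable design condition, we prove a characterisation for all continuous, strictly increasing, positive $g$ and all $T\geq2$. Uniform root-$N$ estimation is possible, for all values of the bounds, if and only if $\Phi\{g(u)\}=e^{cu}$ for some $c>0$ and some entire $\Phi$ with $\log\max_{|z|=r}|\Phi(z)|=o(r^2)$. The softplus response has this property. If instead $\Phi$ has order $\rho\geq2$, non-negative Taylor coefficients and a simple zero at the origin, then the optimal rate exponent is $1/\rho$. For the logistic response, and for algebraic responses that are analytic with positive derivative, the minimax error is $N^{-\Theta(1/\log\log N)}$. For softplus models of any order on any fixed network, with bounded parameters, a convex criterion gives root-$N$ estimates whenever an observable Gram matrix is bounded below. Stationarity is not required.
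\end{abstract}

\section{Introduction}

\subsection{Network count time series}

Network autoregressions \citep{zhu17,gnar} explain the value $X_{i,t}$ at node $i$ and time $t$ by earlier values at that node and at its neighbours. \citet{nna,pnar} developed linear and nonlinear versions for counts. \citet{ln23} proposed the NGNAR model, whose first-order Poisson form is
\begin{equation}\label{eq:model}
\begin{gathered}
X_{i,t}\mid\calF_{t-1}\sim\Poi\{g(a_i+\alpha X_{i,t-1}+\beta S_{i,t})\},\\
S_{i,t}=\sum_{q\neq i}w^{(t)}_{i,q}X_{q,t-1},
\end{gathered}
\end{equation}
for $i=1,\ldots,N$ and $t=1,\ldots,T$. Here $g$ is a known response function and the connection weights $w^{(t)}_{i,q}$ may change over time. We call $S_{i,t}$ the \emph{exposure} of node $i$. Liu and Nason concentrate on the softplus response $g(u)=\log(1+e^u)$, used for univariate series by \citet{softplus}, because it accommodates negative coefficients.

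\subsection{Node-specific intercepts}

Nodes usually differ in level. For this reason \citet{ln23} give every county its own intercept $a_i$ in their COVID analysis. Their asymptotic theory keeps $N$ fixed and lets $T\to\infty$. \citet{nna,pnar} allow $N$ to grow, but with a common intercept and with $T\to\infty$ as well.

Neither theory covers a large, heterogeneous network that is observed briefly. There are then $N$ intercepts, each informed by only $T$ counts. This is the incidental parameter problem of \citet{ns48}, and even in a linear autoregression, fitting the intercepts makes the estimate of $\alpha$ inconsistent \citep{nickell}. In~\eqref{eq:model} the intercept sits inside $g$, so ordinary differencing does not remove it. We ask for which $g$ the parameter $\theta=(\alpha,\beta)^\top$ can nevertheless be estimated at rate $N^{-1/2}$, and what happens for other $g$.

\subsection{Some related panel data models}

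An exposure is an example of a regressor subject to \emph{feedback}, since it may depend on earlier outcomes and on the intercepts. Two classical devices cope with feedback. Additive effects are removed by differencing \citep{ab91}, and multiplicative effects by quasi-differencing \citep{cham92,wool97}. The latter covers $g=\exp$.

\citet{bdg25}, extending the functional differencing of \citet{bon12}, is the closest earlier work. They show that, for a general likelihood, the moment conditions that are valid under arbitrary heterogeneity and feedback are the solutions of certain integral equations. They solve these equations in several models, including the Poisson model with exponential response. Informative solutions need not exist, as the binary logit model shows \citep{bdg23}. Without feedback, \citet{cham10} proved that the logistic is the only link allowing root-$N$ estimation in two-period binary panels.

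We know of no corresponding classification for counts under feedback, and of no fixed-$T$ root-$N$ estimator for the softplus response with node-specific intercepts.

\subsection{Outline of the results}

The starting point is an identity. If $X\sim\Poi(\lambda)$ then $\E(2^X)=e^\lambda$, and therefore
\begin{equation}\label{eq:two}
X\sim\Poi\{\log(1+e^u)\}\quad\Longrightarrow\quad\E(2^X-1)=e^u .
\end{equation}
On the scale $2^X-1$, a softplus intercept is a multiplicative effect.

Our main result, Theorem~\ref{thm:main}, is a converse. For model~\eqref{eq:model} with bounded parameters and exposures, and with weights that may react to the counts, an identity of this kind is necessary for uniform root-$N$ estimation. This holds for every fixed $T\geq2$, applies to all estimators, and assumes only that $g$ is continuous, strictly increasing and positive. Theorems~\ref{thm:poly} and~\ref{thm:slow} describe the minimax rates for two families of other responses. Theorem~\ref{thm:fixed} uses~\eqref{eq:two} to fit softplus models of any order on a fixed network.

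\section{Short Count Series: Two Network Settings}

We treat first networks that react to the counts, and then fixed networks. Every proof is deferred to Appendix~\ref{app}.

\subsection{Adaptive networks}

\subsubsection{Model definition}

Unless stated otherwise, $g:\reals\to(0,\infty)$ is continuous and strictly increasing, and $G=g^{-1}$. Fix $T\geq2$. The data are the counts at times $0,\ldots,T$ and the weights at times $1,\ldots,T$.

\begin{definition}
For $L\geq1$, let $\mathcal M_N(L)$ be the class of processes~\eqref{eq:model}, adapted to a filtration $(\calF_t)$, with the following properties.
\begin{enumerate}
\item The counts $X_{1,t},\ldots,X_{N,t}$ are independent given $\calF_{t-1}$.
\item The weights $w^{(t)}_{i,q}$ are non-negative and $\calF_{t-1}$-measurable, with $\sum_qw^{(t)}_{i,q}\leq1$.
\item The intercepts are $\calF_0$-measurable, and $|a_i|$, $|\alpha|$, $|\beta|$ and $S_{i,t}$ are at most $L$.
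\end{enumerate}
\end{definition}

The rule that produces the weights is unknown. For example, contacts may be reduced after cases are reported, in a way that depends on local risk.

Some variation in the regressors is needed: if the exposures never change, then $\beta S_{i,t}$ is absorbed by the intercept. With sums over $1\leq i\leq N$ and $1\leq t\leq T-1$, put
\begin{align*}
n_\alpha&=\sum_{i,t}\I(X_{i,t-1}=1,\ X_{i,t}=0),\\
n_\beta&=\sum_{i,t}\I(X_{i,t-1}=X_{i,t}=0,\ S_{i,t}=0)\,S_{i,t+1}.
\end{align*}
Our design condition is the observable event $E_\kappa=\{\min(n_\alpha,n_\beta)\geq\kappa N\}$, where $\kappa>0$.

\begin{definition}
The minimax error probability is
\[
\calR_N(\delta)=\inf_{\hat\theta}\ \sup_{\mathcal M_N(L)}\Prob\big(\|\hat\theta-\theta\|>\delta,\ E_\kappa\big),
\]
where the infimum is over all estimators. A rate $\delta_N$ is \emph{attainable} if, for every $L\geq1$ and $\kappa>0$,
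\[
\lim_{B\to\infty}\limsup_{N\to\infty}\calR_N(B\delta_N)=0 .
\]
\end{definition}

Conditioning on the intercepts shows that $\calR_N$ is unchanged if they are required to be non-random.

\subsubsection{Estimation}

Let $c>0$, and let $\Phi(\lambda)=\sum_j\phi_j\lambda^j$ be an entire function with real coefficients. Write $(x)_j=x(x-1)\cdots(x-j+1)$ and define
\[
U(x)=\sum_j\phi_j(x)_j,\qquad V(x)=x!\,\phi_x .
\]
If $X\sim\Poi(\lambda)$, then $\E U(X)=\Phi(\lambda)$ and $\E V(X)=e^{-\lambda}\Phi(\lambda)$.

Put $D_{i,t}=(X_{i,t-1},\,S_{i,t}-S_{i,t+1})^\top$. For a trial value $\vartheta=(\alpha',\beta')^\top$, define
\[
\psi_{i,t}(\vartheta)=\I(X_{i,t}=0)\,U(X_{i,t+1})\exp(c\,\vartheta^\top D_{i,t})-V(X_{i,t}).
\]
This is a quasi-difference in the manner of \citet{cham92} and \citet{wool97}, applied to transformed counts. The indicator keeps the mean of $X_{i,t+1}$ bounded.

Let $\Psi_0(\beta')$ be the sum of $\psi_{i,t}$ over the pairs with $X_{i,t-1}=0$ and $S_{i,t}=0$. It does not involve $\alpha'$. Let $\Psi_1(\alpha',\beta')$ be the sum over the pairs with $X_{i,t-1}=1$. Choose $\hat\beta$ to minimise $|\Psi_0|$ on $[-L,L]$, and then $\hat\alpha$ to minimise $|\Psi_1(\cdot,\hat\beta)|$ on $[-L,L]$.

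\begin{proposition}\label{prop:upper}
There are constants $b$ and $C$, depending only on $g,c,L,T$ and $\kappa$, such that throughout $\mathcal M_N(L)$,
\[
\E\big\{\|\hat\theta-\theta\|\,\I(E_\kappa)\big\}\leq C\sup_{|u|\leq3L^2}\big|\Phi\{g(u)\}-e^{cu}\big|+\frac{C}{\sqrt N}\sum_j|\phi_j|\,b^j\sqrt{j!}\,.
\]
\end{proposition}

\subsubsection{Characterisation of root-$N$ estimation}

For an entire function $\Phi$, write $M(r,\Phi)=\max_{|z|=r}|\Phi(z)|$.

\begin{theorem}\label{thm:main}
Let $g:\reals\to(0,\infty)$ be continuous and strictly increasing, and let $T\geq2$. The rate $N^{-1/2}$ is attainable if and only if there are $c>0$ and an entire function $\Phi$ such that
\begin{equation}\label{eq:link}
\Phi\{g(u)\}=e^{cu}\quad\text{for all }u\in\reals
\end{equation}
and $\log M(r,\Phi)=o(r^2)$ as $r\to\infty$.
\end{theorem}

The criterion does not involve $T$. If root-$N$ estimation is not attainable from three time points, then it is not attainable from any fixed number.

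The proof of necessity has two parts. First, root-$N$ estimation forces some non-constant function of the intercept to have an unbiased estimator at almost every exposure level in an interval. This is the feedback-robustness equation of \citet{bdg25} for our model. Second, we determine when that equation can be solved. The function of the intercept must be entire and periodic, and this leads to~\eqref{eq:link}.

\subsubsection{Slower rates}

If~\eqref{eq:link} holds but $\Phi$ grows too quickly, the rate can be a smaller power of $N$. Recall that the order of $\Phi$ is $\limsup_{r\to\infty}\log\log M(r,\Phi)/\log r$.

\begin{theorem}\label{thm:poly}
Let $T\geq2$. Suppose that~\eqref{eq:link} holds with $c>0$ and an entire function $\Phi(\lambda)=\sum_{j\geq1}\phi_j\lambda^j$ of order $\rho\in[2,\infty]$, where $\phi_1>0$ and all $\phi_j\geq0$. Then $N^{-\gamma}$ is attainable for every $0<\gamma<1/\rho$, and for no $\gamma>1/\rho$.
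\end{theorem}

Singularities of $G$ in the complex plane can cost much more.

\begin{definition}
Suppose that $G$ is real-analytic on $g(\reals)$. We call $g$ \emph{obstructed} if analytic continuation of $G'$ in the complex plane leads to at least one of the following:
\begin{description}
\item[O1] two different branches of $G'$ at the same point;
\item[O2] a pole of order at least two;
\item[O3] two simple poles whose residues are real and of opposite signs.
\end{description}
\end{definition}

\begin{theorem}\label{thm:slow}
Let $g$ be positive and real-analytic with $g'>0$, and let $T\geq2$ and $L\geq1$.
\begin{enumerate}
\item There is $b_1>0$ such that $\calR_N(N^{-b_1/\log\log N})\to0$ for every $\kappa>0$.
\item If $g$ is obstructed, then there is $b_2<\infty$ such that, for all small enough $\kappa$,
\[
\liminf_{N\to\infty}\calR_N(N^{-b_2/\log\log N})\geq1/2 .
\]
\end{enumerate}
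\end{theorem}

For such an obstructed response, $\theta$ can be estimated consistently, but the minimax error decays more slowly than every power of $N$.

\subsection{Softplus models on a fixed network}

\subsubsection{Model definition and estimation}

Now let $g(u)=\log(1+e^u)$ and consider the NGNAR$(p,[s_1,\ldots,s_p])$ model on a fixed, known network. The counts are conditionally independent, with
\begin{equation}\label{eq:fixed}
X_{i,t}\mid\calF_{t-1}\sim\Poi\{g(a_i+\theta^\top Z_{i,t})\},\qquad t=1,\ldots,T,
\end{equation}
and are observed from time $1-p$. The vector $Z_{i,t}\in\reals^d$ lists $X_{i,t-j}$ and $\sum_{q\in\mathcal N^{(r)}(i)}w_{i,q}X_{q,t-j}$ for $j\leq p$ and $r\leq s_j$. The sets $\mathcal N^{(r)}(i)$ of $r$th-stage neighbours are disjoint and exclude $i$. The weights are non-negative and sum to at most one over each stage. Degrees, exposures and initial counts need not be bounded.

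Let $Z^0_{i,t+1}$ be $Z_{i,t+1}$ with the entry $X_{i,t}$ replaced by zero. Fix a cut-off $K>0$ and put
\[
D_{i,t}=Z_{i,t}-Z^0_{i,t+1},\qquad
\omega_{i,t}=\big\{1-\max(\|Z_{i,t}\|_\infty,\|Z^0_{i,t+1}\|_\infty)/K\big\}_+ .
\]
Let $\tilde\theta$ minimise, over $[-L,L]^d$, the convex function
\[
\mathcal L(\vartheta)=\sum_{i=1}^N\sum_{t=1}^{T-1}\omega_{i,t}\Big\{\I(X_{i,t}=0)(2^{X_{i,t+1}}-1)e^{\vartheta^\top D_{i,t}}-\I(X_{i,t}>0)\,\vartheta^\top D_{i,t}\Big\}.
\]
No intercept appears in $\mathcal L$.

\subsubsection{Asymptotic properties}

Define the observable Gram matrix
\[
\Sigma_N=N^{-1}\sum_{i,t}\omega_{i,t}\,\I(X_{i,t}=0,\ X_{i,t+1}>0)\,D_{i,t}D_{i,t}^\top .
\]

\begin{theorem}\label{thm:fixed}
In model~\eqref{eq:fixed}, let $T\geq2$, $\max_i|a_i|\leq L$ and $\|\theta\|_\infty\leq L$. Then, for every network and every $\kappa>0$,
\[
\E\big[\|\tilde\theta-\theta\|^2\,\I\{\lambda_{\min}(\Sigma_N)\geq\kappa\}\big]\leq\frac{C}{\kappa^2N},
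\]
where $C$ depends only on $d,K,L$ and $T$.
\end{theorem}

\begin{remark}
Take $p=s_1=1$ and an undirected network with bounded degrees, no isolated nodes and equal weights. Let the intercepts and initial counts be non-random, with all initial counts at most $K-1$ and a fixed fraction of them positive. Then $\Prob\{\lambda_{\min}(\Sigma_N)\geq\kappa\}\to1$ for some $\kappa>0$.

Indeed, a node of degree $n$ with $X_{i,0}=x\geq1$ contributes each of the vectors $(x,S_{i,1})^\top$ and $(x,S_{i,1}-1/n)^\top$ with probability and weight bounded below. The terms with $t=1$ therefore have a uniformly positive definite mean. They are bounded and each depends on boundedly many others, so Chebyshev's inequality applies.
\end{remark}

\section{Examples: Choosing a Response Function}

Table~\ref{tab} applies Theorems~\ref{thm:main}--\ref{thm:slow} to several responses.

\begin{table}[ht]
\centering\small
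\begin{tabular}{|l|l|l|}\hline
Response $g(u)$ & Reason & Rate\\\hline
Exponential, $e^u$ & $\Phi(\lambda)=\lambda$ & $N^{-1/2}$\\
Softplus, $c^{-1}\log(1+e^{cu})$ & $\Phi(\lambda)=e^{c\lambda}-1$ & $N^{-1/2}$\\
Inverse of $\log\lambda+\lambda^n$, $n=3,4,\ldots$ & $\Phi(\lambda)=\lambda\exp(\lambda^n)$ & exponent $1/n$\\
Squared softplus & O1, on circling $0$ & $N^{-\Theta(1/\log\log N)}$\\
Squareplus, $(u+\sqrt{u^2+4})/2$ & O2, $G'=1+\lambda^{-2}$ & $N^{-\Theta(1/\log\log N)}$\\
Logistic, $K/(1+e^{-u})$ & O3, $G'=\lambda^{-1}-(\lambda-K)^{-1}$ & $N^{-\Theta(1/\log\log N)}$\\\hline
\end{tabular}
\caption{Rates on adaptive networks, for any fixed $T\geq2$.\label{tab}}
\end{table}

Softplus and squareplus are both smooth convex approximations to $\max(u,0)$, yet their rates are at opposite ends of the table. In fact every positive algebraic $g$ that is analytic with $g'>0$ is obstructed. If O1 fails, then $G'$ is rational. It has a pole at $\inf g$, where $G\to-\infty$. This pole cannot be simple, because an algebraic function has no logarithmic singularity, so O2 holds.

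The relu response $\max(u,0)$ lies outside the class in Theorem~\ref{thm:main}. Remark~\ref{rem:relu} in the appendix shows that $N^{-1/2}$ is not attainable for it either.

\section{Discussion}

In the adaptive Poisson model, the response function decides whether node-specific intercepts affect the rate of estimation. For softplus they do not, which is a reason to prefer it that is separate from its near-linearity and its tolerance of negative coefficients.

The results have limits. The lower bounds use networks that react to the counts, and on a fixed network more responses may permit root-$N$ estimation. Theorem~\ref{thm:main} is a complete characterisation, but Theorems~\ref{thm:poly} and~\ref{thm:slow} do not cover every response that fails its criterion. The estimators rely on the Poisson assumption and on zero counts, and their error bounds deteriorate quickly as the conditional means grow. They are therefore suited to low-count series. We have not studied their efficiency or their numerical performance.

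\appendix
\section{Proofs}\label{app}

Constants $C$ may change from line to line, but do not depend on $N$, on the degree $k\geq1$ or on the sequence index $j$. Let $\calP_k$ be the polynomials of degree at most $k$, and let $\D(r)=\{z\in\C:|z|<r\}$. Expansion in Legendre polynomials shows that, for a fixed segment $I$ and a fixed compact set $\mathcal K\subset\C$,
\begin{equation}\label{eq:poly}
\sup_{\mathcal K}|P|\leq C^k\int_I|P|,\qquad P\in\calP_k .
\end{equation}
By Cauchy's estimates, the coefficients of $P$ obey a bound of the same form.

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\epsilon$ for the supremum and $v$ for the series in the statement. Let $u_{i,t}$ be the linear predictor and $\lambda_{i,t}=g(u_{i,t})$. For the pairs used in $\Psi_0$ and $\Psi_1$, the vector $D_{i,t}$ is bounded and $|u_{i,t}|\leq3L^2$. If also $X_{i,t}=0$, then $|u_{i,t+1}|\leq3L^2$ and $u_{i,t}-u_{i,t+1}=\theta^\top D_{i,t}$.

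For $X\sim\Poi(\lambda)$ with $\lambda\leq g(3L^2)$,
\[
\E\{(X)_j^2\}=\sum_{l=0}^j\binom jl^2l!\,\lambda^{2j-l}\leq b^{2j}j!,\qquad b=2\max\{1,g(3L^2)\}.
\]
Since $j!\,\I(X=j)\leq(X)_j$, both $U(X)$ and $V(X)$ have $L^2$ norm at most $v$. Now decompose
\begin{align*}
\psi_{i,t}(\vartheta)={}&\I(X_{i,t}=0)\{U(X_{i,t+1})-\Phi(\lambda_{i,t+1})\}e^{c\vartheta^\top D_{i,t}}\\
&+\{\I(X_{i,t}=0)\Phi(\lambda_{i,t})-V(X_{i,t})\}\\
&+\I(X_{i,t}=0)\,e^{cu_{i,t}}\{e^{c(\vartheta-\theta)^\top D_{i,t}}-1\}+O(\epsilon).
\end{align*}
Whether a pair $(i,t)$ is used is $\calF_{t-1}$-measurable. For fixed $t$, the first terms are centred and independent over $i$ given $\calF_t$, and the second terms are centred and independent given $\calF_{t-1}$. Their sums, and the $\beta'$-derivatives of those sums, thus have $L^2$ norm at most $Cv\sqrt N$. The parameter $\alpha'$ enters them only through the factor $e^{c\alpha'}$.

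Apply the inequality $\sup|f|\leq C\int(|f|+|f'|)$ on $[-L,L]$. It follows that, uniformly in $\vartheta$, each of $\Psi_0$ and $\Psi_1$ is within $W$ of the sum of its third terms, where $\E W\leq C(v\sqrt N+N\epsilon)$.

For $\Psi_0$ the third terms all have the sign of $\beta-\beta'$. Their sum vanishes at $\beta'=\beta$ and has modulus at least $|\beta'-\beta|n_\beta/C$. Hence $|\hat\beta-\beta|n_\beta\leq CW$. For $\Psi_1(\alpha',\hat\beta)$ the sum is
\[
\{e^{c(\alpha'-\alpha)}-1\}\sum_{i,t}\I(X_{i,t-1}=1,\ X_{i,t}=0)e^{cu_{i,t}}+O(N|\hat\beta-\beta|).
\]
Hence $|\hat\alpha-\alpha|n_\alpha\leq C(W+N|\hat\beta-\beta|)$. On $E_\kappa$ these bounds give $\|\hat\theta-\theta\|\leq CW/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We have $\|D_{i,t}\|_\infty\leq K$ whenever $\omega_{i,t}>0$. On $[-L,L]^d$ the Hessian of $\mathcal L$ therefore dominates $e^{-dKL}N\Sigma_N$. On the stated event, $\mathcal L(\tilde\theta)\leq\mathcal L(\theta)$ gives $\|\tilde\theta-\theta\|\leq C\|\nabla\mathcal L(\theta)\|/(\kappa N)$. It remains to show that $\E\|\nabla\mathcal L(\theta)\|^2\leq CN$.

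Let $u_{i,t}=a_i+\theta^\top Z_{i,t}$ and $\xi_{i,t}=(1+e^{u_{i,t}})\I(X_{i,t}=0)-1$. Then
\begin{align*}
\nabla\mathcal L(\theta)={}&\sum_{i,t}\omega_{i,t}D_{i,t}\I(X_{i,t}=0)e^{\theta^\top D_{i,t}}\big(2^{X_{i,t+1}}-1-e^{u_{i,t+1}}\big)\\
&+\sum_{i,t}\omega_{i,t}D_{i,t}\xi_{i,t}.
\end{align*}
Fix $t$. By~\eqref{eq:two}, the terms of the first sum are centred and independent given $\calF_t$, and the cut-off bounds their variances. They contribute $O(N)$.

For the second sum, condition on $\calF_{t-1}$, drop the index $t$, and discard the nodes with $\|Z_i\|_\infty\geq K$, which contribute zero. The remaining $\xi_i$ are bounded, independent and centred, because $\Prob(X_i=0)=(1+e^{u_i})^{-1}$.

Let $y_i$ be a given coordinate of $\omega_iD_i$. It is bounded and does not depend on $X_i$. Let $y_i^q$ be its value when $X_q$ is replaced by zero. Since $y_i$ is a Lipschitz function of $Z^0_{i,t+1}$, we have $|y_i-y_i^q|\leq Cw_{i,q}X_q$, where we set $w_{i,q}=0$ outside the first $s_1$ stages. For $i\neq q$,
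\[
|\E(y_i\xi_iy_q\xi_q)|=\big|\E\{(y_i-y_i^q)\xi_i(y_q-y_q^i)\xi_q\}\big|\leq Cw_{i,q}w_{q,i}.
\]
The equality holds because, in each omitted term, either $\xi_i$ or $\xi_q$ is independent of all the other factors. Finally, $\sum_{i,q}w_{i,q}w_{q,i}\leq s_1N$, and the diagonal terms contribute $O(N)$.
\end{proof}

\subsection{Two nearly indistinguishable networks}

In this subsection $g$ need only be continuous, non-decreasing and non-negative. Let $A_0$ and $A$ be non-degenerate compact intervals with $A_0$ in the interior of $A$ and $A\subset[-L,L]$. Suppose that the value $g_*$ of $g$ at the midpoint of $A_0$ is positive. Choose a smooth $\chi$ with values in $[0,1]$, supported in the interior of $A$ and equal to one near $A_0$. Put
\[
r_\delta(a)=\tfrac12\int_0^1\{\chi(a+\delta s)-\chi(a)\}\,ds=\delta\chi'(a)/4+O(\delta^2),
\]
so that $\int r_\delta=0$.

Let $m=T-1$, and let $\calH$ be the Hilbert space of sequences with norm $\|v\|^2=\sum_{y\geq0}|v_y|^2\,y!/(mg_*)^y$. The vector of Poisson probabilities $\mathbf p(z)=\{e^{-mz}(mz)^y/y!\}_{y\geq0}$ is an entire $\calH$-valued function, and
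\begin{equation}\label{eq:pbound}
\|\mathbf p(z)\|\leq\exp\{m|z|+m|z|^2/(2g_*)\}.
\end{equation}
Bounding its $n$th Taylor coefficient by Cauchy's estimate at radius $\sqrt n$ shows that, on bounded sets,
\begin{equation}\label{eq:taylor}
\|\mathbf p-(\text{its Taylor polynomial of degree }k)\|\leq C^kk^{-k/2}.
\end{equation}
For bounded measurable real functions $e$ on $A_0\times(0,1]$, extended by zero, and $r$ on $A$, define
\begin{align*}
\Delta(e,r)^2={}&\int_0^1\Big\|\int_Ae(a,s)\,\mathbf p\{g(a+s/2)\}\,da\Big\|^2ds\\
&+\Big\|\int_A\Big\{r(a)-\int_0^1e(a,s)\,ds\Big\}\mathbf p\{g(a)\}\,da\Big\|^2 .
\end{align*}

\begin{lemma}\label{lem:two}
There are $\kappa_0,\delta_0>0$ such that, uniformly over $\kappa\leq\kappa_0$, $0<\delta\leq\delta_0$ and $|e|\leq1/4$,
\[
\calR_N(\delta/3)\geq\tfrac12-C\sqrt N\,\Delta(e,r_\delta)-o(1).
\]
\end{lemma}

\begin{proof}
We first build independent records of counts and exposures for the nodes, and then realise them on a network.

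Take $\alpha=0$ and $S_{i,1}=0$. Draw $a_i$ with density proportional to $e^{g(a)}$ on $A$, and independently draw $X_{i,0}$ uniformly from $\{0,1\}$. Given $X_{i,1}=0$, the intercept is then uniform on $A$. For $t\geq2$ set $S_{i,t}=S_i$, where $S_i=0$ if $X_{i,1}>0$. If $X_{i,1}=0$, draw $S_i$ with density $\nu(a_i,s)$ on $(0,1]$, and put the remaining probability at zero. The two hypotheses are
\begin{align*}
H_0:&\quad\beta=\tfrac12,&\nu(a,s)&=\chi(a)/2+e(a,s),\\
H_1:&\quad\beta=\tfrac12+\delta,&\nu(a,s)&=\chi(a+\delta s)/2 .
\end{align*}
They give the same law on $\{X_{i,1}>0\}$. On $\{X_{i,1}=0\}$ the pair $(S_i,\sum_{t\geq2}X_{i,t})$ is sufficient.

Let $q_0(s,y)$ and $q_1(s,y)$ be the conditional densities of this pair, where the reference measure for $s$ is Lebesgue measure plus a unit mass at zero. Substituting $a+\delta s$ for the variable of integration under $H_1$ gives, for small $\delta$,
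\[
|A|\,(q_0-q_1)(s,\cdot)=
\begin{cases}
\int e(a,s)\,\mathbf p\{g(a+s/2)\}\,da,&s>0,\\
\int\{r_\delta(a)-\int_0^1e(a,s')\,ds'\}\,\mathbf p\{g(a)\}\,da,&s=0 .
\end{cases}
\]
Integrating over the upper half of $A_0$ alone gives $q_1(s,y)\geq(mg_*)^y/(C\,y!)$. The chi-squared divergence for one record is therefore at most $C\Delta(e,r_\delta)^2$. The same then holds for the squared Hellinger distance, so the total variation distance for $N$ records is at most $C\sqrt N\Delta(e,r_\delta)$.

To realise $S_{i,t}\in[0,1]$, take the first node $q\neq i$ with $X_{q,t-1}\geq1$ and give it weight $S_{i,t}/X_{q,t-1}$. Give the remaining weight to the first node other than $i$ whose count is zero. If either node is missing, set the weights of $i$ to zero. This process belongs to $\mathcal M_N(L)$. With probability $1-o(1)$ the required nodes always exist. The process then reproduces the independent records, and its weights are functions of them.

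Under both hypotheses $\nu\geq1/4$ on $A_0\times(0,1]$. By Chebyshev's inequality, $\Prob(E_\kappa)\to1$ uniformly for small enough $\kappa$. The two values of $\beta$ differ by $\delta$, so Le Cam's two-point inequality completes the proof.
\end{proof}

For an entire function $F$, define
\[
d_k(F)=\int_0^1\inf_{Q\in\calP_k}\int_{A_0}\big|F\{g(a)\}-Q\{g(a+s/2)\}\big|\,da\,ds .
\]
Let $\Lambda_k\in[0,\infty]$ be the least constant such that $\osc_{A_0}(P\circ g)\leq\Lambda_kd_k(P)$ for all real $P\in\calP_k$, where $\osc$ denotes maximum minus minimum. The second part of the next lemma uses the duality between polynomial approximation and moment matching that is familiar from \citet{lns99} and \citet{wy16}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item If $N^{-1/2}$ is attainable, then there are entire functions $F_s$, $0\leq s\leq1$, real on $\reals$ and measurable in $s$, such that $F_0$ is not constant and
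\begin{equation}\label{eq:exact}
F_s\{g(a+s/2)\}=F_0\{g(a)\}\quad\text{for almost all $s$ and all }a\in A_0 .
\end{equation}
Moreover, $|F_s(z)|\leq n(s)\|\mathbf p(z)\|$ for a finite function $n$ with $\int_0^1n<\infty$, and $d_k(F_0)\leq C^kk^{-k/2}$.
\item If $g$ is strictly increasing, $\kappa\leq\kappa_0$ and $0<\delta\leq\min(\delta_0,C^{-k}/\Lambda_k)$, then
\[
\calR_N(\delta/3)\geq\tfrac12-C^k\sqrt N\,k^{-k/2}-o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that $\inf_e\Delta(e,\chi'/4)=0$. Given $B,\eta>0$, choose a bounded $e_0$ with $\Delta(e_0,\chi'/4)\leq\eta$. Apply Lemma~\ref{lem:two} with $\delta=3B/\sqrt N$ and $e=\delta e_0$. This gives $\liminf\calR_N(B/\sqrt N)\geq1/2-3CB\eta$. As $\eta$ and $B$ are arbitrary, $N^{-1/2}$ is not attainable.

The infimum is therefore positive. Now $\Delta(e,r)$ is the norm of a vector in $L^2\{(0,1];\calH\}\oplus\calH$ that is linear in $(e,r)$. So there is a real element $((v_s)_{s>0},v_0)$ of this space that is orthogonal to the vectors of all pairs $(e,0)$, but not to the vector of $(0,\chi'/4)$.

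Put $F_s(z)=\langle\mathbf p(z),v_s\rangle$ and $n(s)=\|v_s\|$. Orthogonality and continuity in $a$ give~\eqref{eq:exact}. Also $\int\chi'(a)F_0\{g(a)\}\,da\neq0$, so $F_0$ is not constant. To bound $d_k(F_0)$, take $Q$ to be the Taylor polynomial of $F_s$ and use~\eqref{eq:taylor}.

2. Let $\mathcal V\subset L^1(A_0\times(0,1])$ consist of the functions $Q_s\{g(a+s/2)\}$, where $Q_s\in\calP_k$ has real coefficients that are bounded and measurable in $s$. By $\int r_\delta=0$ and~\eqref{eq:poly}, for real $P\in\calP_k$ and $v\in\mathcal V$,
\[
\Big|\int r_\delta\,(P\circ g)\Big|\leq\delta C^k\osc_{A_0}(P\circ g)\leq\delta C^k\Lambda_k\|P\circ g+v\|_{L^1}.
\]
For $\delta$ as in the statement, the functional $P\circ g+v\mapsto\int r_\delta\,(P\circ g)$ is thus well defined and has norm at most $1/4$. By the Hahn--Banach theorem it is represented by a function $e$ with $|e|\leq1/4$.

For this $e$, both terms of $\Delta(e,r_\delta)^2$ vanish when $\mathbf p$ is replaced by a polynomial of degree $k$. Hence $\Delta(e,r_\delta)\leq C^kk^{-k/2}$ by~\eqref{eq:taylor}, and Lemma~\ref{lem:two} applies.
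\end{proof}

\subsection{Analytic continuation of approximate solutions}

We need a form of the classical two-constants inequality. Let $F$ be holomorphic with $|F|\leq M$ on $\D(R)$, and let $|F|$ have mean $\epsilon$ on a segment of length $r$ contained in $\{|z|\leq2r\}$. There is an absolute constant $b\geq2$ such that, if $R>2br$, then
\begin{equation}\label{eq:const}
\sup_{|z|\leq2r}|F|\leq5b\,M^{1-\tau}\epsilon^\tau,\qquad\tau=1-\frac{\log b}{\log(R/2r)} .
\end{equation}
To see this, apply a rescaled~\eqref{eq:poly} to the Taylor polynomial of degree $q-1$. This bounds the left side by $b^q\{\epsilon+4M(2r/R)^q\}$. Then take the least $q\geq1$ with $M(2r/R)^q\leq\epsilon$.

Fix a sequence of integers $k_j\geq1$. Borrowing terms from Colombeau's theory of generalized functions, call a sequence $(F_j)$ of holomorphic functions \emph{moderate} if $\sup_{\mathcal K}|F_j|^{1/k_j}$ is bounded for each compact $\mathcal K$ in their domain. Call it \emph{negligible} if each of these suprema tends to zero. The same words apply to sequences of numbers. We write $\approx$ for equality up to a negligible sequence, and $\negl$ for a negligible sequence of numbers.

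Both properties are preserved by differentiation and by multiplication by a moderate sequence. Applying~\eqref{eq:const} along finite chains of discs, one variable at a time, gives the following.

\medskip\noindent\emph{Propagation principle.} A moderate sequence on a connected open subset of $\C$ or $\C^2$ is negligible if it is negligible on some open subset. In $\C^2$ it also suffices that the integrals of $|F_j|$ over a real rectangle are negligible.
\medskip

In the next two lemmas, $g$ is strictly increasing and $G$ is real-analytic. Choose $a_0$ in the interior of $A_0$ and $u_0=a_0+s_0/2$, with $0<s_0<1$, so that $G'$ is non-zero at $g(a_0)$ and at $\lambda_0=g(u_0)$. Then $g$ is holomorphic and injective on discs of some radius $\eta$ about $a_0$ and $u_0$. Put $\Gamma=G-u_0$, so that $\Gamma(\lambda_0)=0$.

The following extension lemma is in the spirit of theorems on separate analyticity \citep{siciak}.

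\begin{lemma}\label{lem:extend}
Let $(F_j)$ be a moderate sequence of entire functions with $d_{k_j}(F_j)$ negligible, and put $f_j(z)=F_j\{g(a_0+z)\}$ on $\D(\eta)$. For every $R$ there is a moderate sequence $(H_j)$ on $\C\times\D(R)$ such that
\begin{equation}\label{eq:H}
H_j(\lambda,\sigma)\approx f_j\{\Gamma(\lambda)+\sigma\}\quad\text{near }(\lambda_0,0).
\end{equation}
\end{lemma}

\begin{proof}
Choose a small real interval $J$ about $\lambda_0$ on which $|\Gamma|\leq\eta/2$ and $a_0+\Gamma$ lies in the interior of $A_0$. Let $\Pi_j$ be the orthogonal projection of $L^2(J)$ onto $\calP_{k_j}$. As in~\eqref{eq:poly}, $|\Pi_jF|\leq C^{k_j}\|F\|_{L^1(J)}$ on each compact subset of $\C$. Hence
\[
H^0_j(\cdot,\sigma)=\Pi_j\big[f_j\{\Gamma(\cdot)+\sigma\}\big]
\]
is moderate on $\C\times\D(\eta/2)$.

For small real $\sigma=(s_0-s)/2$, the point $a=a_0+\Gamma(\lambda)+\sigma$ satisfies $g(a+s/2)=\lambda$. Since $\Pi_j$ fixes $\calP_{k_j}$, the integral of $|H_j^0-f_j(\Gamma+\sigma)|$ over a small real rectangle is at most $C^{k_j}d_{k_j}(F_j)$. The propagation principle gives~\eqref{eq:H} for $H^0_j$.

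Now suppose that $(H_j)$ has been found for some radius $R$. With $t=\eta/(R+\eta)$, define
\[
\tilde f_j(z)=H_j\{g(u_0+tz),\,(1-t)z\},\qquad|z|<R+\eta .
\]
This sequence is holomorphic and moderate. By~\eqref{eq:H}, $\tilde f_j\approx f_j$ near zero, and hence on $\D(\eta)$. Therefore $\Pi_j[\tilde f_j\{\Gamma(\cdot)+\sigma\}]$ is moderate on $\C\times\D(R+\eta/2)$, and it differs negligibly from $H^0_j$ near $(\lambda_0,0)$. Each such step adds $\eta/2$ to the radius, so finitely many steps reach any $R$.
\end{proof}

\begin{lemma}\label{lem:obstruct}
Under the assumptions of Lemma~\ref{lem:extend}, if $g$ is obstructed then $(F_j')$ is negligible.
\end{lemma}

\begin{proof}
We omit the index $j$. All paths and compact sets below are chosen independently of $j$ and of $R$, and $R$ is then taken large enough to accommodate them.

Put $h(z)=\partial_\sigma H(\lambda_0,z)$. Near zero, $h(z)\approx F'\{g(a_0+z)\}g'(a_0+z)$. By the propagation principle, it suffices to show that $h$ is negligible on some open set. From~\eqref{eq:H},
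\begin{equation}\label{eq:pde}
\partial_\lambda H\approx G'(\lambda)\,\partial_\sigma H,\qquad\partial_\sigma H(\lambda,\sigma)\approx h\{\Gamma(\lambda)+\sigma\}.
\end{equation}
By the same principle, these relations persist, for $\sigma$ in a given bounded set, when $G'$ and its primitive $\Gamma$ are continued along a given path.

\emph{Case O1.} Subtracting the first relation for the two branches gives $(G_1'-G_2')\partial_\sigma H\approx0$ on an open set. So $\partial_\sigma H$ is negligible, and hence so is $h$.

\emph{An estimate at a pole.} Let $\lambda_1$ be a pole of order $n$, and let $t_0>0$ be such that the branch of $G'$ is holomorphic for $0<|\lambda-\lambda_1|\leq t_0$. Continue $\Gamma$ to the points $\lambda_1+te^{\mathrm ix}$, for $0<t\leq t_0$ and $0\leq x\leq2\pi$. After multiplication by $(\lambda-\lambda_1)^n$, the first relation in~\eqref{eq:pde} propagates to $\lambda_1$. This gives $\partial_\sigma H(\lambda_1,\sigma)\approx0$.

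Given $\varrho>0$, take $R_0\geq\varrho+\max_x|\Gamma(\lambda_1+t_0e^{\mathrm ix})|$ and put $m_0=\max_{|z|\leq R_0}|h|$. Apply the Schwarz lemma to $\partial_\sigma H(\cdot,\sigma)-\partial_\sigma H(\lambda_1,\sigma)$ on the disc of radius $t_0$ about $\lambda_1$, and use the second relation in~\eqref{eq:pde}. For each fixed $t<t_0$ we obtain
\begin{equation}\label{eq:schwarz}
\big|h\{\Gamma(\lambda_1+te^{\mathrm ix})+\sigma\}\big|\leq(t/t_0)\,m_0+\negl,\qquad0\leq x\leq2\pi,\ |\sigma|\leq\varrho .
\end{equation}

\emph{Case O2.} Let $n\geq2$, let $r$ be the residue, and take $\varrho=2\pi|r|+1$. As $t\to0$, we have $\Gamma(\lambda_1+te^{\mathrm ix})\sim c_1(te^{\mathrm ix})^{1-n}$ uniformly in $x$, with $c_1\neq0$. Close this curve with a segment of length $2\pi|r|$. For small $t$, the closed curve lies outside $\{|z|\leq R_0\}$ and has winding number $1-n\neq0$ about it. The maximum principle and~\eqref{eq:schwarz} give $m_0\leq(t/t_0)m_0+\negl$. Hence $m_0$ is negligible.

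\emph{Case O3.} Let the poles be $\lambda_\pm$, with residues $r_+>0>r_-$, and use the same $t_0$ and $R_0$ for both. Going once around $\lambda_+$ in~\eqref{eq:pde} gives
\begin{equation}\label{eq:period}
h(z+2\pi\mathrm ir_+)\approx h(z),
\end{equation}
first on an open set, and then wherever both sides are defined.

As $t\downarrow0$, we have $\Gamma(\lambda_\pm+t)=r_\pm\log t+O(1)$. We may therefore take $\varrho=2\pi r_++\sup_{t,\pm}|\operatorname{Im}\Gamma(\lambda_\pm+t)|$. Choose $t<t_0$ so small that the real parts of the rectangle
\[
\operatorname{Re}\Gamma(\lambda_++t)\leq\operatorname{Re}z\leq\operatorname{Re}\Gamma(\lambda_-+t),\qquad|\operatorname{Im}z|\leq2\pi r_+
\]
cover $[-R_0,R_0]$. Let $m_1$ be the maximum of $|h|$ on this rectangle, and $m_2$ its maximum on the middle part $|\operatorname{Im}z|\leq\pi r_+$. By~\eqref{eq:period}, $m_0\leq m_1+\negl$ and $m_1\leq m_2+\negl$.

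By~\eqref{eq:schwarz}, $|h|\leq(t/t_0)m_1+\negl$ on the vertical sides. Seen from any point of the middle part, these sides have harmonic measure at least some $\omega>0$. Since $|h|$ is subharmonic,
\[
m_1\leq\{1-\omega(1-t/t_0)\}\,m_1+\negl .
\]
Hence $m_1$ is negligible.
\end{proof}

\subsection{The theorems for adaptive networks}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Phi$ exists. Its coefficients are real because it is real on an interval. For each $\epsilon>0$, Cauchy's estimates give $|\phi_j|\leq C_\epsilon(\epsilon/j)^{j/2}$ for $j\geq1$. The series in Proposition~\ref{prop:upper} is then finite and the supremum there is zero, so $N^{-1/2}$ is attainable.

Conversely, suppose that $N^{-1/2}$ is attainable. As $L$ is arbitrary, the first part of Lemma~\ref{lem:dual} applies with $A_0=[u_*-1,u_*+1]$ for every real $u_*$.

\emph{Step 1: $G$ is real-analytic.} For smooth real $\zeta$ with compact support in $(0,1)$, let $F_\zeta=\int F_s\zeta(s)\,ds$, which is entire. By~\eqref{eq:exact}, for $u$ near $u_*$,
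\[
y_\zeta(u):=\int_0^1F_0\{g(u-s/2)\}\zeta(s)\,ds=F_\zeta\{g(u)\}.
\]
The convolution $y_\zeta$ is smooth, with $y_\zeta'=2y_{\zeta'}$. Since $F_0\circ g$ is constant on no interval, we can choose $\zeta$ with $y_{\zeta'}(u_*)\neq0$. Near $g(u_*)$ the function $G=y_\zeta^{-1}\circ F_\zeta$ is then smooth, and $G'=F_\zeta'/(2F_{\zeta'})$ is analytic. This holds for every $u_*$.

\emph{Step 2: entire extension.} Fix $u_*$. Take $k_j=j$ and the constant sequence whose terms all equal $F_0$. It satisfies the assumptions of Lemma~\ref{lem:extend}. Since $F_0'\not\equiv0$, Lemma~\ref{lem:obstruct} shows that $g$ is not obstructed.

For each $R$, the differences $H_{j+1}-H_j$ are negligible near $(\lambda_0,0)$, and hence on $\C\times\D(R)$. They are therefore summable on compact sets, and $H_j$ converges. The limits for different $R$ agree near $(\lambda_0,0)$. We obtain an entire function $H$ on $\C^2$ with
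\[
H(\lambda,\sigma)=f\{\Gamma(\lambda)+\sigma\}\ \text{ near }(\lambda_0,0),\qquad f(z)=F_0\{g(a_0+z)\}.
\]
Thus $f=H(\lambda_0,\cdot)$ extends to a non-constant entire function, and $G'=\partial_\lambda H/\partial_\sigma H$ extends to a meromorphic function on $\C$.

\emph{Step 3: the residues.} Since O2 fails, every pole of $G'$ is simple. Let $\ell=\inf g\geq0$. As $\lambda\downarrow\ell$ we have $G(\lambda)\to-\infty$, so $\ell$ is a pole with positive residue.

Continuing $H=f(\Gamma+\sigma)$ around a pole with residue $r$ shows that $2\pi\mathrm ir$ is a period of $f$. The periods of a non-constant entire function form a cyclic group. So the residues are real and generate a group $c^{-1}\mathbb Z$, where $c>0$ depends only on $g$. Since O3 fails, all residues are positive. It follows that $\Phi=e^{cG}$ is single-valued and entire, with zeros at the poles of $G'$. This proves~\eqref{eq:link}. Letting $u\to\infty$ in~\eqref{eq:link} shows that $g$ is unbounded.

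\emph{Step 4: growth.} Since $f$ has period $2\pi\mathrm i/c$, we can write $f(u-a_0)=E(e^{cu})$ with $E$ holomorphic on $\C\setminus\{0\}$. Then $F_0=E\circ\Phi$ away from the zeros of $\Phi$. The function $\Phi$ maps a neighbourhood of $\ell$ onto a neighbourhood of zero, so $E$ is bounded near zero. Thus $E$ is entire, and it is not constant.

We use the following result of \citet{polya}. There is an absolute constant $b_0>0$ such that, for entire $E$ and $\Phi$ with $\Phi(0)=0$,
\[
M(r,E\circ\Phi)\geq M\{b_0M(r/2,\Phi),E\}.
\]
Apply it to $\Phi-\Phi(0)$ and $E\{\cdot+\Phi(0)\}$. The maximum modulus of a non-constant entire function grows at least linearly, so $M(r/2,\Phi)\leq C\{1+M(r,F_0)\}$. By~\eqref{eq:pbound},
\[
\limsup_{r\to\infty}r^{-2}\log M(r,\Phi)\leq2m/g(u_*).
\]
The function $\Phi$ does not depend on $u_*$. Letting $u_*\to\infty$ completes the proof.
\end{proof}

\begin{remark}\label{rem:relu}
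For $g(u)=\max(u,0)$, take $A_0=[-1,3]$. If $N^{-1/2}$ were attainable, then~\eqref{eq:exact} with $-s/2<a<0$ would make $F_s$ constant for almost all $s$. Then $F_0$ would be constant, contrary to Lemma~\ref{lem:dual}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use the formula $1/\rho=\liminf_j\log(1/\phi_j)/(j\log j)$; see \citet[Chapter~2]{boas}.

For the upper bound, let $\rho<\rho'<1/\gamma$, so that $\phi_j\leq Cj^{-j/\rho'}$. Apply Proposition~\ref{prop:upper} to the Taylor polynomial of $\Phi$ of degree $k$. The resulting bound is
\[
C^kk^{-k/\rho'}\big(1+k^{k/2}N^{-1/2}\big).
\]
With $k=\lfloor\log N/\log\log N\rfloor$, this is $N^{-1/\rho'+o(1)}=o(N^{-\gamma})$.

For the lower bound, let $\gamma>1/\rho$, and let $\Phi^{-1}$ be the local inverse at zero. Choose $R$ so that the maps $\mu_x(\lambda)=\Phi^{-1}\{x\Phi(\lambda)\}$, $0\leq x\leq1$, are holomorphic and uniformly bounded on $\D(R)$. Choose $r$ so small that the exponent $\tau$ in~\eqref{eq:const} satisfies $\tau\gamma>1/\rho$. Take $A_0=[G(r)-1/2,\,G(2r)]$ and $L$ large enough. With $x=e^{-cs/2}$ and $\lambda=g(a+s/2)\in[r,2r]$, equation~\eqref{eq:link} gives $g(a)=\mu_x(\lambda)$.

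Let $P\in\calP_k$ be real with $\osc_{A_0}(P\circ g)=1$. After subtracting a constant, which does not change $d_k(P)$, we may assume that $|P\circ g|\leq1$ on $A_0$. Let $Q_s$ attain the infimum in the definition of $d_k(P)$, and denote that infimum by $d(s)$. By~\eqref{eq:poly}, $|P\circ\mu_x-Q_s|\leq C^k$ on $\D(R)$, and its mean on $[r,2r]$ is at most $Cd(s)$. Write $[\lambda^l]$ for the $l$th Taylor coefficient at zero. Inequality~\eqref{eq:const} and Cauchy's estimates give
\[
\big|[\lambda^l](P\circ\mu_x)\big|\leq C^kd(s)^\tau,\qquad k<l\leq2k .
\]

Write $P\{\Phi^{-1}(w)\}=\sum_nc_nw^n$. Then
\[
[\lambda^l](P\circ\mu_x)=\sum_{n=1}^lc_nx^n\,[\lambda^l]\Phi^n ,
\]
which is a polynomial in $x$ of degree at most $2k$. Integrate over $s$, and use Jensen's inequality and~\eqref{eq:poly}. This gives $|c_n|\,[\lambda^l]\Phi^n\leq C^kd_k(P)^\tau$.

For $1\leq n\leq k$ take $l=k+n$. The coefficients of $\Phi$ are non-negative, so $[\lambda^{k+n}]\Phi^n\geq\phi_1^{n-1}\phi_{k+1}$. On the other hand, $P-P(0)$ is the degree-$k$ Taylor polynomial of $\sum_{n=1}^kc_n\Phi^n$, so $1\leq C^k\max_{1\leq n\leq k}|c_n|$. Hence $\phi_{k+1}\leq C^kd_k(P)^\tau$, that is,
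\[
\Lambda_k\leq C^k\phi_{k+1}^{-1/\tau}.
\]

Along a subsequence of $k$ we have $\phi_{k+1}=k^{-k/\rho+o(k)}$. With $C$ as in the second part of Lemma~\ref{lem:dual}, take $N=\lfloor k^{k-1}C^{-2k}\rfloor$, so that $\log N\sim k\log k$. That lemma gives $\calR_N(N^{-1/(\rho\tau)+o(1)})\geq1/2-o(1)$ along the subsequence. Since $1/(\rho\tau)<\gamma$, the rate $N^{-\gamma}$ is not attainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
1. The function $e^G$ is analytic near the compact interval $g([-3L^2,3L^2])$. By Bernstein's approximation theorem, there are real polynomials $\Phi_k\in\calP_k$ within $Ce^{-b'k}$ of it on that interval, for some $b'>0$. By~\eqref{eq:poly} their coefficients are at most $C^k$ in modulus. Proposition~\ref{prop:upper} with $c=1$ gives the bound $Ce^{-b'k}+C^kk^{k/2}N^{-1/2}$. For $k=\lfloor\log N/(2\log\log N)\rfloor$ the second term is $N^{-1/4+o(1)}$. The claim follows with $b_1=b'/3$ by Markov's inequality.

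2. Take $A=[-1,1]$ and $A_0=[-1/2,1/2]$. We claim that $\Lambda_k\leq C^k$ for all $k$. If not, there are $k_j\geq1$ and real $P_j\in\calP_{k_j}$ with
\[
\osc_{A_0}(P_j\circ g)=1,\qquad\sup_{A_0}|P_j\circ g|\leq1,\qquad d_{k_j}(P_j)\leq j^{-k_j}.
\]
By~\eqref{eq:poly} the sequence $(P_j)$ is moderate. Lemma~\ref{lem:obstruct} shows that $(P_j')$ is negligible, which contradicts the first of these three conditions.

Now apply the second part of Lemma~\ref{lem:dual} with $k=\lceil2\log N/\log\log N\rceil$ and $\delta=C_1^{-k}$, for a large constant $C_1$. Then $C^k\sqrt Nk^{-k/2}=N^{-1/2+o(1)}$, and $\delta/3\geq N^{-b_2/\log\log N}$ for a suitable $b_2$ and all large $N$.
\end{proof}

\end{document}
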